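# The cost of measuring the instability of Mapper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belchí, Brodzki, Burfitt and Niranjan measure the instability of Mapper by the expected matching distance between its outputs on two independent samples, and propose to choose parameters that make it small. We determine how accurately this can be done in polynomial time, in the worst case.

For every Mapper-type algorithm the instability can be estimated within a factor of 2, up to sampling error, with linear work per pair of clustered samples. Under the Unique Games Conjecture, a proof of which was recently announced, guaranteeing any smaller factor is NP-hard, even when the task is only to choose between two covers that differ by a translation. This holds for point clouds in $\mathbb R^3$ with the height filter, $\epsilon$-neighbourhood clustering and heavily overlapping intervals. Without the conjecture, and with only two intervals of any overlap, estimation within a small fixed additive error is still NP-hard.

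We also prove an unconditional bound for exact computation by dynamic programming. For a fixed nerve and $s$ clusters per bin, the smallest $(\max,+)$ circuit for the distance has size $(s!)^{\kappa+o(1)}$, where $\kappa$ is an explicit invariant of the nerve.

## 1. Introduction

The Mapper algorithm [24] summarises a dataset by covering it with overlapping bins, clustering each bin and recording which clusters meet. Its output depends on a filter, a cover and a clustering procedure, and the user needs some criterion for choosing them.

Belchí, Brodzki, Burfitt and Niranjan [4] supplied a criterion that applies to all Mapper-type algorithms. Their distance $D_M$ is the proportion of points on which two outputs disagree after the best relabelling of the clusters in each bin. The instability is the expectation of $D_M$ over two independent samples, and they recommend parameters at which it is locally smallest.

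For a single bin the best relabelling is a bipartite matching, so clustering instability can be simulated efficiently to any accuracy. For Mapper, the overlaps couple the relabellings. With $t$ bins of $s$ clusters, Algorithm 1 of [4] backtracks through as many as $(s!)^t$ of them. Its authors note that it can be slow, and suggest starting from an upper estimate found by matching each bin separately.

We show how far the estimate, the selection of parameters and the exact algorithm can be improved. The main construction turns any graph into a point cloud in $\mathbb R^3$ whose instability is arbitrarily close to the proportion of vertices in a minimum vertex cover. Thus the obstruction lies in the instability itself, and it affects every method of estimating it.

### 1.1. Contributions and related work

Carrière, Michel and Oudot [7] select Mapper parameters by comparison with the Reeb graph. Computational questions have been studied for interleaving distances, by Bjerkevik, Botnan and Kerber [6] for persistence modules and by Chambers et al. [8] for Mapper graphs. Alvarado et al. [2] realise arbitrary graphs as Mapper outputs by designing the filter. We know of no earlier lower bound on the cost of computing Mapper instability.

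The closest work is that of Gusfield [11]. He identified the matching distance of two partitions with a vertex cover number and showed that its analogue for three partitions is NP-hard. Chen [9] gave a 2-approximation for several partitions. Gusfield's result already makes $D_M$ hard for *arbitrary* labellings of two identical bins. It does not address instability, where one clustering procedure produces both labellings from identically distributed samples and the distance is then averaged.

The distance is also related to minimum satisfiability. Our use of separate bins for the edges of a graph follows a reduction of Marathe and Ravi [20], and Proposition 2.6 extends a rounding bound of Bertsimas, Teo and Vohra [5] to permutations.

Lower bounds for $(\max,+)$ circuits go back to Jerrum and Snir [13]. They were connected with treewidth by Korhonen [17] and, in the monotone arithmetic setting, by Komarath, Pandey and Rahul [16]. We use the latter's method of reading a tree decomposition from a derivation.

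In §2 we recall the definitions and estimate instability within a factor of 2, up to sampling error. In §3 we construct the point clouds, in Theorems 3.3 and 3.5. In §4 we deduce that the factor 2 is optimal for both estimation and selection when the overlap is unrestricted. This uses the Unique Games Conjecture; without it, every factor below $\sqrt2$ is NP-hard. We also show there that two bins already prevent arbitrary accuracy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In §5 we find the exponent of exact computation by $(\max,+)$ circuits for every nerve, in Theorem 5.2, and give upper and conditional lower bounds for unrestricted algorithms on interval covers.

## 2. Mapper distance and vertex covers

Write $[s]=\{1,\dots,s\}$ and let $\Sigma_s$ be its group of permutations. Let $\mathcal U=\{U_i\}_{i=1}^t$ cover a metric space. Its *order* is the largest number of bins containing a common point. Samples may contain repetitions, which count as separate points.

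**Definition 2.1** ([4, §3]). A *Mapper function* $f$ on a sample $X$ of size $n$ consists of labellings $f_i\colon X\cap U_i\to[s]$, in which labels may go unused. Given two Mapper functions $f,g$ and $\pi\in\Sigma_s^t$, a point $x$ is *matched* if $\pi_i(f_i(x))=g_i(x)$ for every bin $U_i$ containing it. The distance $D_M(f,g)$ is the minimum over $\pi$ of the proportion of unmatched points.

Now draw two independent samples of size $n$ from a distribution $P$ and cluster each of them in every bin. Extend both Mapper functions to all $2n$ points by nearest neighbours within each bin. The *instability* $\mathrm{InStab}$ is the expected distance between the extensions.

The only property of the extension that we use is that a location occurring in a sample keeps its labels.

**Definition 2.2.** The *conflict graph* $\Gamma(f,g)$ joins two points $x,y$ if, in some bin $U_i$ containing both, exactly one of the equalities $f_i(x)=f_i(y)$ and $g_i(x)=g_i(y)$ holds.

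Let $\tau(G)$ be the least size of a vertex cover of a graph $G$. Gusfield's observation extends to any cover.

**Lemma 2.3.** *We have $nD_M(f,g)=\tau(\Gamma(f,g))$.*

*Proof.* The points matched by any $\pi$ form an independent set. Conversely, on an independent set the rule $f_i(x)\mapsto g_i(x)$ is well defined and injective for each $i$. It extends to a permutation $\pi_i$, and these permutations match the whole set. ∎

**Theorem 2.4.** *Fix any Mapper-type algorithm and $\delta,\beta\in(0,1)$. From $k=\lceil\delta^{-2}\log(2/\beta)\rceil$ independent pairs of extended Mapper functions one can compute, in linear time, a number $Y\in[0,\frac12]$ such that with probability at least $1-\beta$,*
$$Y-\delta\le \mathrm{InStab}\le 2Y+\delta. \tag{2.1}$$

*Proof.* For one pair we construct a maximal matching in $\Gamma$ without listing its edges. Process the points in turn, maintaining an independent set $J$. For each bin keep doubly linked lists of the points of $J$ with each $f$-label and with each $g$-label.

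All points on one list have the same pair of labels in that bin. To find a neighbour of a new point $x$ in $J$, it therefore suffices to inspect the heads of two lists in each bin containing $x$. If a neighbour $y$ is found, delete it from $J$ and add $xy$ to the matching. Otherwise insert $x$ in $J$. The total work is linear in $ts$ and the number of incidences between points and bins.

If the final matching has $\mu$ edges, its endpoints cover $\Gamma$, so $\mu\le\tau(\Gamma)\le2\mu$. Let $Y$ be the average of $\mu/2n\in[0,\frac12]$ over the $k$ pairs. Lemma 2.3 gives $\mathbb EY\le\mathrm{InStab}\le2\mathbb EY$. By Hoeffding's inequality, $|Y-\mathbb EY|\le\delta/2$ except with probability at most $2e^{-2k\delta^2}\le\beta$. ∎

When (2.1) holds, $\frac32Y$ is within $\frac14+\delta$ of the instability. When it holds for each of several parameter choices, the choice with the least $Y$ has instability at most twice the minimum plus $3\delta$.

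**Remark 2.5.** The bin-by-bin estimate of [4, §4] has no such guarantee. Put $m+1$ copies of a point $x$ in all of $d$ bins, and $m$ copies of a point $y_i$ in bin $i$ alone. Let $f_i$ separate $x$ from $y_i$, and let $g_i$ be constant. Separate matchings leave $dm$ points unmatched, whereas giving up $x$ costs $m+1$. The ratio tends to $d$ as $m$ grows.

For covers of bounded order the factor 2 can be lowered.

**Proposition 2.6.** *For covers of order at most $d$, where $d\ge2$, one can compute in polynomial time a number $\Lambda$ with $\Lambda\le nD_M\le(2-2^{1-d})\Lambda$.*

*Proof.* Let $\Lambda$ be the minimum of $\sum_x(1-\lambda_x)$ over doubly stochastic matrices $A_1,\dots,A_t$ and numbers $\lambda_x$ satisfying $0\le\lambda_x\le A_i(f_i(x),g_i(x))$ whenever $x\in U_i$. This is a linear program, and permutation matrices show that $\Lambda\le nD_M$.

Take an optimal solution, and put $\alpha=2-2^{1-d}$ and $\xi_0=1-1/\alpha\in[\frac13,\frac12)$. The entries of $A_i$ exceeding $\frac13$ are the edges of a bipartite graph of maximum degree at most two. Colour them with two colours so that entries sharing a row or column differ.

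Choose $\xi$ uniformly in $(\xi_0,\frac12)$, and independently choose a random colour for each bin. Select an entry if it exceeds $\xi$ and has the chosen colour, or if it is at least $1-\xi$. Two selected entries in one row or column would have different colours, and hence a sum greater than 1. So the selected entries extend to permutations.

A point with $\lambda_x=\lambda$ is matched with probability at least
$$2^{-d}\Pr(\xi<\lambda)+(1-2^{-d})\Pr(\xi\ge1-\lambda).$$
This function is piecewise linear, with values $0,2^{-d},1$ at its corners $\xi_0,\frac12,1-\xi_0$. It therefore dominates $1-\alpha(1-\lambda)$ on $[0,1]$. Hence the expected number of unmatched points is at most $\alpha\Lambda$. ∎

## 3. Point clouds with prescribed instability

In this section and the next, *classical Mapper* means the following. The filter is the height $h(x,y,z)=z$ on $\mathbb R^3$, and the bins are preimages of equally spaced intervals of equal length. The clusters in a bin are the components of the graph joining its sample points at distance at most $\epsilon=1$.

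For a cloud $X$ of $n$ points, let $\mathrm{InStab}(X,\mathcal U)$ be the instability for samples of size $n$ from the empirical distribution of $X$. Our clouds lie in $\mathbb Z^3$, so that distinct locations are joined exactly when they are lattice neighbours. We first isolate the effect of resampling.

**Definition 3.1.** A *network* is a finite set $Z\subset\mathbb Z^3$ with disjoint subsets $T\neq\emptyset$ of *terminals* and $S$ of *switches*. Given a cover of $Z$ and $A\subseteq S$, let $f^A$ be the Mapper function of $(Z\setminus S)\cup A$, restricted to $T$.

Throughout, $A$ and $B$ are independent random subsets of $S$, each containing every switch independently with probability $1-e^{-1}$. A switch is *active* if it lies in exactly one of them. Switches are active independently, with probability
$$p=2e^{-1}(1-e^{-1})=0.465088\ldots$$

**Lemma 3.2.** *Given a network and $\eta\in(0,1)$, one can construct in time polynomial in $|Z|$ and $1/\eta$ a cloud $X$ such that, for every cover $\mathcal U$ of $Z$,*
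$$\bigl|\mathrm{InStab}(X,\mathcal U)-\mathbb E\,D_M(f^A,f^B)\bigr|\le\eta.$$

*Proof.* Put $N=|Z|$ and $L=\lceil6N/\eta\rceil$. Let $X$ contain each terminal $L^2$ times, each switch once, and each other point of $Z$ exactly $L$ times. Then $L^2\le n\le NL^2$.

A sample misses a given location outside $S$ with probability at most $e^{-L}$. The number of draws falling on $S$ is binomial. By Le Cam's inequality [19], its law is within $|S|^2/n$ in total variation of the Poisson law with mean $|S|$. A Poisson number of uniform draws from $S$, with this mean, hits a set distributed as $A$. We can therefore couple the two samples with $A,B$ so that their supports are $(Z\setminus S)\cup A$ and $(Z\setminus S)\cup B$, except with probability at most
$$2Ne^{-L}+2N^2/L^2\le4N/L.$$
Outside this event, the extended Mapper functions agree with $f^A$ and $f^B$ at the terminals.

Let $\nu$ be the empirical distribution of the $2n$ sampled points, and let $u$ be uniform on $T$. For each $\pi$, the unmatched proportion of the $2n$ points differs from that of $T$ by at most the total variation distance $\|\nu-u\|$, whatever happens outside $T$. The same holds for the minima over $\pi$. Writing $P$ for the empirical distribution of $X$, Cauchy–Schwarz gives
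$$\mathbb E\|\nu-u\|\le\mathbb E\|\nu-P\|+\|P-u\|\le\tfrac12\sqrt{N/2n}+N/L\le2N/L.$$
All distances lie in $[0,1]$, so the total error is at most $6N/L\le\eta$. ∎

The next construction rests on a simple feature of interval covers. A path whose heights span exactly one of the intervals is intact in that bin and broken in all the others.

**Theorem 3.3.** *Let $G_0,G_1$ be graphs on $[v]$ and let $\eta\in(0,1)$. In time polynomial in $v$ and $1/\eta$ one can construct a cloud $X$ in $\mathbb Z^3$ and two classical Mapper covers $\mathcal U_0,\mathcal U_1$, which are translates of one another, such that*
$$\left|\mathrm{InStab}(X,\mathcal U_j)-\frac{\tau(G_j)}v\right|\le\eta\qquad(j=0,1).$$

*Proof.* Put $r=\lceil2\log(v/\eta)\rceil$, so that $(1-p)^r\le e^{-r/2}\le\eta/v$. Choose a sufficiently large even $t=O(rv^2)$, with $t\ge4$. Assign each edge of $G_j$ to $r$ indices $i\in\{2,\dots,t-1\}$ of parity $j$, using each index at most once. Write $e_i$ for the edge assigned to $i$, if there is one. Set
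$$I_i=[\,i-t-2,\;i+1\,],\qquad U_i=h^{-1}(I_i),\qquad \mathcal U_j=\{U_i: i\in[t],\ i\equiv j \bmod 2\}.$$
Then $\mathcal U_0$ is $\mathcal U_1$ raised by one unit. Both cover all heights in $[-t,t]$, and every bin contains height $0$.

For each vertex $u$ take the *bar* of lattice points $(2u,y,0)$, $0\le y\le2t$, with a terminal at $(2u,0,0)$. For each assigned edge $e_i=\{u,u'\}$ take a *wire* in the plane $y=2i$. It consists of the lattice points on the polygonal path with successive $(x,z)$-corners
$$(2u,1),\quad(2u,i+1),\quad(0,i+1),\quad(0,i-t-2),\quad(2u',i-t-2),\quad(2u',-1).$$
Its switch is $(0,2i,0)$. Let $Z$ be the union of the bars and wires. All its heights lie in $[-t,t]$.

Distinct bars are at distance at least 2, as are distinct wires. Each wire is an induced path in the lattice, and it touches bars only at its two ends. The heights on wire $i$ span exactly $I_i$, so every bin other than $U_i$ omits its top or its bottom. Consequently two distinct terminals share a cluster in $U_i$ precisely when they are the ends of $e_i$ and the switch of wire $i$ is present.

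For the cover $\mathcal U_j$, the graph $\Gamma(f^A,f^B)$ therefore consists of those edges of $G_j$ for which at least one of the $r$ switches is active. The expected number of missing edges is at most $\frac12v^2(1-p)^r\le\eta v/2$. Deleting an edge lowers $\tau$ by at most one. By Lemma 2.3, $\mathbb E D_M(f^A,f^B)$ is within $\eta/2$ of $\tau(G_j)/v$. Now apply Lemma 3.2 with error $\eta/2$. ∎

**Remark 3.4.** The value $\tau(G)/v$ can also be approached with 2-means clustering in the plane, if triangular bins are allowed. Place the terminals at $(u,u^2)$, and place $r$ switches per edge far along the same parabola. For each switch, take as a bin the triangle it spans with the two ends of its edge. By convexity, this bin contains no other data. Give each isolated vertex a bin of its own.

A distance polynomial in $n$ ensures that optimal 2-means isolates the switch whenever it is sampled. Otherwise it separates the two terminals. The proofs of Lemma 3.2 and Theorem 3.3 then give the same estimate for this cover.

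The overlap in Theorem 3.3 is close to 100 per cent. Our second construction uses two intervals with an arbitrary overlap. A *bipartite system* $\Phi$ is a nonempty set of equations $a_ub_w=\sigma_{uw}$ in unknowns $a_u,b_w\in\{\pm1\}$, where $\sigma_{uw}=\pm1$, with at most one equation for each pair $(u,w)$. Let $\operatorname{val}\Phi$ be the largest proportion of equations that can hold together.

**Theorem 3.5.** *Given a bipartite system $\Phi$ and $\eta\in(0,1)$, one can construct in time polynomial in $|\Phi|$ and $1/\eta$ a cloud $X$ in $\mathbb Z^3$ with the following property. For every $\gamma\in(0,1)$, the cover $\mathcal U$ given by the intervals $[-1,\gamma]$ and $[-\gamma,1]$ satisfies*
$$\left|\mathrm{InStab}(X,\mathcal U)-\Bigl(p-\frac{p^2}2\operatorname{val}\Phi\Bigr)\right|\le\eta.$$

*Proof.* Put $k=\lceil\eta^{-2}\rceil$. Replace each unknown by $k$ copies, and each equation by the $k^2$ equations between the copies of its unknowns. Index the new unknowns on each side by elements of some $[m]$. For signs $\alpha,\beta\in\{\pm1\}$, the network has the following parts.

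- For each $a_u$ there are two bars $\{(4u+\alpha,y,-1):0\le y\le4m+1\}$, with a switch $(4u,0,-1)$ between them.
- For each $b_w$ there are two bars $\{(x,4w+\beta,1):0\le x\le4m+1\}$, with a switch $(0,4w,1)$ between them.
- For each equation there are two terminals $(4u+\alpha,4w+\beta,0)$, one for each pair of signs with $\alpha\beta=\sigma_{uw}$.

The lower bin contains heights $-1$ and $0$. In it each terminal belongs to the cluster of the bar below it, and the two bars of an unknown merge exactly when their switch is present. The upper bin behaves in the same way. So two terminals conflict exactly when they touch opposite bars of an unknown whose switch is active.

A largest independent set is therefore obtained by choosing signs for the active unknowns and keeping all terminals that agree with them. An equation loses no terminal if neither unknown is active, and one terminal if exactly one is active. If both are active, it loses one terminal when satisfied and two when violated. Thus $\tau(\Gamma)=H+V$, where $H$ counts the equations with an active unknown and $V$ is the least number of violated equations among those with two. We have $\mathbb EH=(2p-p^2)k^2|\Phi|$.

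In minimising $V$, all active copies of an original unknown may be given the same sign. Indeed, once the signs on the other side are fixed, these copies have a common best choice; apply this to each side in turn. If $k_u,k'_w$ are the numbers of active copies of the original unknowns $a_u,b_w$, then
$$V=\min_{a,b}\sum_{(u,w)\in\Phi}k_uk'_w\,\mathbf 1[a_ub_w\ne\sigma_{uw}].$$
Moreover,
$$\mathbb E\,|k_uk'_w/k^2-p^2|\le\mathbb E\,|k_u/k-p|+\mathbb E\,|k'_w/k-p|\le k^{-1/2}\le\eta.$$
So $\mathbb EV/(k^2|\Phi|)$ is within $\eta$ of $p^2(1-\operatorname{val}\Phi)$. There are $2k^2|\Phi|$ terminals, and hence $\mathbb ED_M(f^A,f^B)$ is within $\eta/2$ of $p-\frac12p^2\operatorname{val}\Phi$. Apply Lemma 3.2 with error $\eta/2$. ∎

## 4. On the sharpness of the factor two

Call $\theta\in(0,1)$ *hard* if, for every $\eta>0$, there is a polynomial-time map from 3SAT formulas to graphs $G$ such that
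$$\tau(G)\le(\theta+\eta)|V(G)|\ \text{ for satisfiable formulas},\qquad \tau(G)\ge(1-\eta)|V(G)|\ \text{ otherwise}.$$

The 2-to-2 Games Theorem, completed by Khot, Minzer and Safra [14], shows that $\theta=1/\sqrt2$ is hard. Khot and Regev [15] showed that $\theta=\frac12$ is hard under the Unique Games Conjecture, a proof of which is announced in [21]. Vertex weights in these results are removed by replicating vertices, as in [10].

**Theorem 4.1.** *Let $\theta$ be hard, and consider classical Mapper on clouds in $\mathbb Z^3$, with the cover as part of the input. For every sufficiently small $\eta>0$, it is NP-hard to distinguish*
$$\mathrm{InStab}(X,\mathcal U)\le\theta+\eta\qquad\text{from}\qquad\mathrm{InStab}(X,\mathcal U)\ge1-\eta.$$
*Fix $c\ge1$ and $\delta\ge0$ with $c(\theta+\delta)+\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can do any of the following on all inputs:*

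1. *return $Y$ with $Y-\delta\le\mathrm{InStab}\le cY+\delta$;*
2. *estimate $\mathrm{InStab}$ with a fixed additive error smaller than $(1-\theta)/2$;*
3. *given a cloud and two covers that differ by a translation, select one whose instability is at most $c$ times the smaller instability plus $\delta$.*

*For randomised algorithms with success probability $\frac23$, the same holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Compose the reduction defining hardness with Theorem 3.3, using error $\eta/2$ in both. This proves the first assertion, and with it (2).

For (1), the first case forces $Y\le\theta+\eta+\delta$ and the second forces $Y\ge(1-\eta-\delta)/c$. These ranges are disjoint for small $\eta$.

For (3) we use Selman's argument for selective sets [23]. Given a formula, set its first variable to $0$ and to $1$, and reduce the two resulting formulas to graphs $G_0,G_1$. By taking disjoint copies, we may assume that the graphs have equally many vertices. Apply Theorem 3.3 and ask the algorithm to select a cover.

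If exactly one of the two formulas is satisfiable, the algorithm must select the corresponding cover, because $c(\theta+\eta)+\delta<1-\eta$ for small $\eta$. Fix the variable accordingly and repeat. Satisfiability is preserved at every step, so checking the final assignment decides 3SAT.

For randomised algorithms, repeat each decision and take the majority. ∎

With $\theta=\frac12$, the theorem excludes every factor $c<2$ for sufficiently small $\delta$, and every additive error below $\frac14$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, all three guarantees obtained from Theorem 2.4 are therefore best possible.

**Remark 4.2.** The factor 2 is not confined to very unstable outputs. Adding $(k-1)v$ isolated vertices divides $\tau(G)/v$ by $k$, so the same ratio is hard when both instabilities lie below any fixed positive number. On the other hand, Proposition 2.6 shows that the order of the cover must grow as the hard ratio approaches 2.

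We turn to covers with two bins.

**Theorem 4.3.** *For classical Mapper with two intervals, and any fixed percentage overlap strictly between 0 and 100, it is NP-hard to distinguish $\mathrm{InStab}\le0.3705$ from $\mathrm{InStab}\ge0.3738$.*

*Proof.* Håstad [12] proved the following for systems of equations $a_ua_{u'}=\sigma$ over $\{\pm1\}$, with repetitions allowed. For every small $\eta>0$, it is NP-hard to distinguish value at least $\frac34-\eta$ from value at most $\frac{11}{16}+\eta$.

Replace each equation by $a_ub=1$ and $a_{u'}b=\sigma$, with a new unknown $b$. Both can be satisfied if the original equation holds, and exactly one is satisfied otherwise. The resulting bipartite system has value at least $\frac78-\eta$ in the first case, and at most $\frac{27}{32}+\eta$ in the second. Apply Theorem 3.5 and note that
$$p-\tfrac7{16}p^2=0.37045\ldots,\qquad p-\tfrac{27}{64}p^2=0.37383\ldots$$
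The overlap $2\gamma/(1+\gamma)$ takes every value in $(0,1)$. ∎

For one bin, simulation and bipartite matching achieve any additive accuracy in randomised polynomial time. Theorem 4.3 shows that this is lost as soon as two bins overlap, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5. Computing the Mapper distance exactly

We now consider the task of Algorithm 1 in [4], whose input is an arbitrary pair of Mapper functions. Fix a simplicial complex $K$ on $[t]$ containing the nerve of the cover. Let $G$ be its 1-skeleton and $d$ the largest number of vertices in a simplex.

For a simplex $\sigma$ and $a,b\in[s]^\sigma$, let $w(\sigma,a,b)$ count the points that lie in exactly the bins of $\sigma$ and have $f$-labels $a$ and $g$-labels $b$. Then
$$n-nD_M(f,g)=\max_{\pi\in\Sigma_s^t}\ \sum_{\sigma\in K}\ \sum_{a\in[s]^\sigma}w(\sigma,a,\pi a),\qquad(\pi a)_i=\pi_i(a_i). \tag{5.1}$$

A *$(\max,+)$ circuit* has the entries of $w$ as inputs, and each of its gates takes the maximum or the sum of two earlier values. This is the usual model of pure dynamic programming. Let $C_K(s)$ be the least number of gates needed to compute (5.1) for all nonnegative integer tables $w$.

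Recall that a *tree decomposition* of a graph assigns to each vertex a nonempty subtree of a fixed tree, so that adjacent vertices receive intersecting subtrees. The *bag* of a node is the set of vertices whose subtrees contain it. We use the Helly property: finitely many pairwise intersecting subtrees have a common node.

**Definition 5.1.** Let $\kappa(K)$ be the least $k$ for which there are an independent set $I$ of $G$ and a tree decomposition of $G-I$ such that all bags have size at most $k$ and the neighbourhood of each vertex of $I$ lies in a bag.

Taking $I$ empty gives $\kappa\le\operatorname{tw}(G)+1$, where $\operatorname{tw}$ is treewidth. Adding a bag for each vertex of $I$ together with its neighbours gives $\kappa\ge\operatorname{tw}(G)$.

**Theorem 5.2.** *For every fixed $K$ and all $s>d$,*
$$(s!)^{\kappa(K)}\ \le\ C_K(s)\ \le\ 2^s s^{O(1)}\,(s!)^{\kappa(K)}.$$

*Proof.* For the upper bound, take $I$ and a decomposition as in Definition 5.1. Let $i\in I$ and fix the permutations of its at most $\kappa$ neighbours. Maximising the terms of (5.1) with $i\in\sigma$ over $\pi_i$ is an assignment problem, which recursion over subsets of $[s]$ solves with $2^ss^{O(1)}$ gates. Tabulate the results.

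Each such table, and each remaining term of (5.1), depends only on the permutations in one bag. Dynamic programming along the tree completes the computation with $s^{O(1)}(s!)^\kappa$ further gates.

For the lower bound we may assume $\kappa\ge1$. Call an element of $[t]\times[s]$ a *cluster*, and call a pair $(\sigma,a)$ a *slot*. This slot *contains* the clusters $(i,a_i)$ for $i\in\sigma$. Let $m$ be the number of slots. The sum in (5.1) is $\langle\chi_\pi,w\rangle$, where the 0–1 vector $\chi_\pi$ has exactly one nonzero entry for each slot. That entry records the values of $\pi$ on the clusters of the slot.

*Step 1: the vectors produced by a circuit.* Associate a set of vectors with each input and gate. An input receives its unit vector, a maximum gate the union of the two earlier sets, and a sum gate their Minkowski sum. If $\mathcal A$ is the set at the output, correctness means that
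$$\max_{A\in\mathcal A}\langle A,w\rangle=\max_\pi\langle\chi_\pi,w\rangle$$
for all nonnegative integer $w$.

Unit vectors $w$ show that every $A\in\mathcal A$ is a 0–1 vector. The choice $w=A$ then shows that $A\le\chi_\pi$ for some $\pi$. Thus $A$ has at most $m$ ones, and it equals some $\chi_\pi$ if it has $m$. Finally, $w=\chi_\pi$ shows that each $\chi_\pi$ belongs to $\mathcal A$.

*Step 2: a node meeting many clusters.* Fix $\pi$, unfold a derivation of $\chi_\pi$ into a tree, and suppress the maximum gates. The leaves correspond bijectively to the slots, and the internal nodes are occurrences of sum gates. For a cluster $(i,a)$, let $T_{i,a}$ be the subtree spanned by the leaves containing it. If $ij$ is an edge of $G$, then $T_{i,a}$ meets $T_{j,b}$ for all $a,b$, since some slot contains both clusters.

Put $T_i=\bigcap_aT_{i,a}$ and $I=\{i:T_i=\emptyset\}$. If $i\in I$, the Helly property gives two disjoint subtrees $T_{i,a}$ and $T_{i,a'}$. Every $T_{j,b}$ with $j$ adjacent to $i$ meets both, and so contains the path between them. Hence the subtrees $T_j$ of the neighbours of $i$ have a common node. In particular, $I$ is independent.

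If $i,j\notin I$ are adjacent, their $2s$ subtrees intersect pairwise, so $T_i$ meets $T_j$. Thus $(T_i)_{i\notin I}$ is a decomposition of the kind in Definition 5.1, and some node $\nu$ lies in at least $\kappa$ of the $T_i$. The set
$$B_\pi=\{(i,a):\nu\in T_{i,a}\}$$
has at least $\kappa s>d$ elements. A leaf lies in at most $d$ of the subtrees $T_{i,a}$, so $\nu$ is internal. Assign $\pi$ to the sum gate at $\nu$.

*Step 3: each gate serves few relabellings.* Suppose that $\pi$ and $\rho$ are assigned to the same gate. Write
$$\chi_\pi=A_0+A_1+A_2,\qquad\chi_\rho=A_0'+A_1'+A_2',$$
where the subscripts 1 and 2 denote the contributions of the two inputs of that gate, and 0 denotes the rest.

Exchanging subderivations shows that $A_0+A_1'+A_2$ and $A_0'+A_1+A_2'$ belong to $\mathcal A$. Together they have $2m$ ones, so each has $m$. By Step 1, $A_0+A_1'+A_2=\chi_\psi$ for some $\psi$. It follows that $A_1$ and $A_1'$ use the same slots. On a cluster contained both in one of these slots and in some other slot, we obtain $\rho=\psi=\pi$. The same argument applies to the second input.

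Every cluster of $B_\pi$ occurs in slots of at least two of $A_0,A_1,A_2$. Therefore $\rho$ agrees with $\pi$ on $B_\pi$. If $B_\pi$ has $b_i$ clusters in bin $i$, the proportion of $\Sigma_s^t$ assigned to this gate is at most
$$\prod_{i=1}^t\frac{(s-b_i)!}{s!}\le\prod_{i=1}^t(s!)^{-b_i/s}\le(s!)^{-\kappa}.$$
The first inequality holds because the $b_i$ largest factors of $s!$ have product at least $(s!)^{b_i/s}$. So there are at least $(s!)^\kappa$ gates. ∎

**Example 5.3.** Call a cover an *interval cover* if the bins containing any point have consecutive indices. Let $d\ge2$ and $t\ge d+2$, and let the maximal simplices of $K$ be all runs of $d$ consecutive indices. These runs are the bags of a tree decomposition, so $\kappa\le d$.

Every vertex other than $1$ and $t$ has at least $d$ neighbours. If $I$ contains no such vertex, then $G-I$ contains a clique of size $d$. Hence $\kappa=d$. In particular, when only successive intervals overlap and $t\ge4$, the optimal circuit has size $(s!)^{2+o(1)}$, compared with the $(s!)^t$ relabellings searched in [4].

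Outside this model the exponent can be lowered, but lowering it by more than one would give an exponential saving for formula satisfiability. Let $\omega$ be the exponent of matrix multiplication. The first part below adapts the splitting method of Williams [25].

**Theorem 5.4.** *Fix $d\ge2$ and consider interval covers of order at most $d$.*

1. *For every $\delta>0$, the distance $D_M$ can be computed in time $(s!)^{d-2+2\omega/3+\delta}(nt)^{O(1)}$.*
2. *If it can be computed in time $(s!)^c(nt)^{O(1)}$, then satisfiability of Boolean formulas of size $m$ in $v$ variables can be decided in time $2^{(c/(d-1)+o(1))v}m^{O(1)}$.*

*Proof.* (1) Prepend $d-1$ empty bins, numbered $2-d,\dots,0$. Let $W_j$ count the matched points whose last bin is $j$, and put $q=(s!)^{t+d}+1$. It suffices to compute $\sum_\pi q^{W_1+\dots+W_t}$. This sum has fewer than $q$ terms, so the integer part of its logarithm to base $q$ is (5.1).

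Starting from $F_0=1$, compute
$$F_j(\mu,\psi)=\sum_{\rho\in\Sigma_s}F_{j-1}(\rho,\mu)\,q^{W_j(\rho,\mu,\psi)},$$
where $\rho,\mu,\psi$ are the permutations in bin $j-d+1$, in the $d-2$ intermediate bins, and in bin $j$. The required number is the sum of the entries of $F_t$.

Fix $\mu$. Apart from a term depending only on $\psi$, the exponent has the form
$$B(\rho,\psi)=\sum_{a,b\in[s]}w_{ab}(\rho(a),\psi(b)).$$
Extend $F=F_{j-1}(\cdot,\mu)$ by zero to all maps $[s]\to[s]$. Write $\rho=(\rho',\rho'')$ and $\psi=(\psi',\psi'')$, where a single prime denotes the first $\lfloor s/3\rfloor$ values, and split $B$ into the four corresponding sums. Define matrices
$$L[(\rho',\psi'),\rho'']=F(\rho',\rho'')\,q^{B(\rho'',\psi')},\qquad R[\rho'',\psi'']=q^{B(\rho'',\psi'')}.$$
Then
$$\sum_\rho F(\rho)\,q^{B(\rho,\psi)}=\sum_{\rho'}q^{B(\rho',\psi')+B(\rho',\psi'')}\,(LR)[(\rho',\psi'),\psi''].$$
All matrix dimensions are at most $s^{2s/3+1}$, and the final sums have at most $s^{4s/3}$ terms in total. All entries have polynomially many bits. Since $s^s\le e^ss!$ and there are $(s!)^{d-2}$ choices of $\mu$, the bound follows.

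(2) First, any relation between $\pi_i(a)$ and $\pi_j(b)$, with $0<j-i<d$, can be encoded by points. For each allowed pair $(a',b')$, create points lying in bins $i,\dots,j$, with $f$-labels $(a,1,\dots,1,b)$ and $g$-labels $(a',*,\dots,*,b')$. Take one point for each choice of the starred labels. Exactly one of all these points is matched if the relation holds, and none otherwise. So $D_M$ decides whether a list of such relations can hold simultaneously.

By Barrington's theorem [3], a formula can be converted in polynomial time to an equivalent branching program with five states and length $\ell=m^{O(1)}$. Each step reads a prescribed variable and updates the state.

Let $r$ be least with $(d-1)r\lfloor\log_2r\rfloor\ge v$. Divide the variables into $d-1$ groups of $r$ blocks, with at most $\lfloor\log_2r\rfloor$ variables per block. Fix a surjection from $[r]$ to the assignments of each block, so that an assignment to a group is given by a word in $[r]^r$. Every word is $\alpha\circ\rho$ with $\alpha$ nondecreasing and $\rho\in\Sigma_r$, and there are at most $4^r$ nondecreasing words. We try every choice of one such $\alpha$ for each group.

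Put $s=r+10$ and $t=\ell+2d$, and associate the groups with the residue classes of bins modulo $d-1$. Identify the last ten labels with pairs consisting of a state and a bit. Impose the following relations.

- We require $\pi_i(a)=\pi_{i+d-1}(a)\le r$ for all $a\le r$ and $i\le t-d+1$. The bins of one residue class then store a common word $\alpha\circ\pi_i|_{[r]}$.
- For $i\le\ell$, the bit of $\pi_i(s)$ equals the variable read at step $i$. This variable is determined by a single entry in one of the bins $i+1,\dots,i+d-1$.
- For $i\le\ell$, the state of $\pi_{i+1}(s)$ is the result of applying step $i$ to $\pi_i(s)$. The first state is the initial one, and the last is accepting.

These relations can hold together exactly when the formula has a satisfying assignment given by rearrangements of the chosen words. There are at most $4^{(d-1)r}=2^{o(v)}$ instances, each of polynomial size, and $s!=2^{(1+o(1))v/(d-1)}$. ∎

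For order two, the exponent in (1) is below $1.582$ by [1], and it is at most $\frac32+\delta$ by the bound $\omega\le\frac94$ announced in [22]. An exponent $c<d-1$ would decide formula satisfiability in time $(2-\delta')^vm^{O(1)}$ for some $\delta'>0$, and we know of no such algorithm. We reduce from general formulas because recent preprints claim to refute the usual exponential time hypotheses for clauses of bounded width; see the account in [18].

## 6. Conclusions

Overlapping bins make Mapper instability harder to measure than clustering instability. A greedy matching estimates it within a factor of 2, up to sampling error, and selects parameters with the same guarantee. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method has a better factor for classical Mapper with unrestricted overlap. For exact computation by $(\max,+)$ circuits, the exponent is determined unconditionally by the nerve.

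These are worst-case results, and they are compatible with good performance on particular datasets. We have not determined the best factor for covers of a fixed order; for order two, our results place it between $1.008$ and $\frac32$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The two exponents in Theorem 5.4 do not meet. We also do not know whether the height filter gives hard instances in the plane.
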